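# The Exact Price of Non-Preemption in Average-Reward Weakly-Coupled MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weakly-coupled Markov decision processes (WCMDPs) in which $N$ identical arms share several hard budgets, change state one at a time, and keep each action until their next transition. When all arms move and act simultaneously, Hong, Zhang, Xie, Chen and Wang showed that non-degeneracy and local stability give an $O(1/N)$ gap to the linear programming bound. We show that without preemption the best possible gap is $(\kappa+o(1))\log N/N$, and we determine $\kappa$. It is the value of a linear program whose constraints are the Cramér roots of a controlled random walk. For a class of instances with ordered actions, we identify the optimal reward up to $O(1/N)$ and give a policy with an $O(1/N)$ optimality gap. Locally unstable instances have gap $\Omega(1/\sqrt N)$. As a consequence, we find the optimal regret of overloaded loss networks with phase-type durations up to an additive constant. Its leading term depends on the durations only through their means.

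## I. Introduction

### A. Motivation

A WCMDP describes $N$ Markovian arms that interact only through shared resources. The usual benchmark is a linear program (LP) that enforces the budgets on average, and the central question is how quickly the reward per arm can approach its value. For restless bandits, the gap is $O(1/\sqrt N)$ under weak conditions [2], and exponentially small under non-degeneracy and stability conditions [3], [4]. Hong, Zhang, Xie, Chen and Wang [1] recently obtained an $O(1/N)$ gap for WCMDPs with many actions, many budgets and state-dependent costs.

These results let the controller reassign every arm at every decision. Many resources cannot be managed this way. A repair crew, a hospital bed or a circuit stays with an arm until that arm's state changes. We call such a WCMDP *non-preemptive*. Its LP is unchanged, but a controller that fills the budgets has nothing left for the next arm that needs them.

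The best understood problem of this kind is admission control in loss networks [5]. On a single overloaded link, the optimal trunk reservation is logarithmic in the system size [6], [7]. Xie, Gurvich and Küçükyavuz [8] proved that the optimal total regret is $\Theta(\log N)$ in overloaded networks with exponential durations. To our knowledge, three questions were open: the constant for networks, the order for non-exponential durations, and whether general non-preemptive WCMDPs can beat $1/\sqrt N$.

We prove the following for instances whose LP has a unique, non-degenerate solution.

1. Under local stability, the gap between the LP and the optimal policy is $(\kappa+o(1))\log N/N$, with $\kappa$ given by (6) (Theorem 1).
2. For ordered instances, the error term is $O(1/N)$, and an explicit policy is within $O(1/N)$ of optimal (Theorem 2).
3. An unstable eigenvalue forces a gap of $\Omega(1/\sqrt N)$ (Theorem 3).
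4. Loss networks with phase-type durations are always locally stable. Their optimal total regret is $\kappa\log N+O(1)$, and $\kappa$ is a sum of one explicit term per resource (Theorem 4).

### B. Technical insight

The policy of [1] solves a linear system for the actions of the whole population, which is impossible when only one arm acts at a time. We use the same system to define a projection instead. The projected population has linear dynamics *whichever* LP-optimal actions are chosen. The choice among those actions is therefore free to steer the vector $\sigma$ of unused budgets.

This vector is a controlled random walk in an orthant, with order $N$ jumps per unit time. Unused budget costs its dual price. Running out of budget forces a suboptimal action, which costs a constant. For each nonnegative direction, the walk that is best protected in that direction has a Cramér root $p$, and a good policy must keep $p\cdot\sigma\gtrsim\log N$.

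The difficulty is that different directions call for different actions. The set of exponents that the controller can defend need not be convex, so the corresponding supermartingales cannot simply be added. We show that the lower envelope of the functions $p\cdot\sigma$ nevertheless has only defensible supergradients. A single convex potential then protects all directions at once, and the necessary reserves are also sufficient.

### C. Additional related work

Continuous-time restless bandits have mostly been studied with preemption [3], [9], [10]. Asymptotic results for synchronous multi-action models include [11], [12]. Fu, Moran and Taylor [13] prove asymptotic optimality of index policies for a class of loss systems.

Several of our ingredients have precedents. The fast time scale of free capacity goes back to Hunt and Kurtz [14]. Optimal boundary-avoidance exponents for controlled queues appear in [15], [16]. Our envelope argument is in the spirit of Hopf's formula [17], and smoothing such an envelope resembles the subsolution method of [18]. The warm-up adapts the gradual release of arms in [2]. Theorem 3 is a non-preemptive, multi-budget counterpart of the instability bound in [4].

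## II. Problem formulation

Time is continuous. Each arm has a finite state space $\mathbb S$ and finite action sets $\mathbb A(s)\ni0$. Let $\mathcal I$ be the set of state-action pairs. An arm in pair $i$ earns reward at rate $r(i)$ and holds $c_k(i)\in[0,1]$ units of resource $k\in[K]$. It moves to state $s'$ at rate $Q(i,s')$, independently of the other arms. Self-transitions are allowed, and $q(i)=\sum_{s'}Q(i,s')>0$.

When an arm moves, the controller selects its next action. No other action may change. Let $Y_t(i)$ be the number of arms in pair $i$. A policy may be randomized and history-dependent, and must satisfy

$$\sum_i Y_t(i)c_k(i)\le N\alpha_k\qquad\text{for all }t\ge0,\ k\in[K],\tag{1}$$

where $\alpha_k\in(0,1)$. The initial configuration satisfies (1).

We require that, for all $k$,

$$c_k(s,0)\le c_k(s,a),\qquad c_k(s',0)\le c_k(i)\ \text{ if }Q(i,s')>0,\tag{2}$$

and that the expected costs of an arm that always chooses action $0$ tend to zero. Thus action $0$ is always feasible. These requirements hold when action $0$ is free, as in [1].

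Let $R(\pi)$ be the liminf of the expected time-average reward per arm, and let $R^*(N)=\sup_\pi R(\pi)$.

*Notation.* Vectors are rows, $|\cdot|$ is the Euclidean norm, and $\mathbf e_k$ is a unit vector. The constant $C$ may change from line to line and may depend on the instance and on fixed parameters. It does not depend on $N$, the initial configuration, or the policy in a lower bound. We always take $N$ sufficiently large.

### A. LP relaxation and assumptions

Let $R^{\rm rel}$ be the maximum of $r\cdot y$ over probability vectors $y$ on $\mathcal I$ satisfying

$$\sum_i y(i)c_k(i)\le\alpha_k\quad(k\in[K]),\qquad \sum_i y(i)Q(i,s)=\sum_a y(s,a)q(s,a)\quad(s\in\mathbb S).\tag{LP}$$

For $q\equiv1$ this is the LP of [1]. Let $y^*$ be optimal, with support $\mathcal I^*$, and let $\mathbb S^*$ be the set of states of positive mass. On $\mathbb S^*$, define the single-armed policy $\pi^*(a\mid s)\propto y^*(s,a)q(s,a)$.

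**Assumption 1 (Uniqueness and unichain).** The solution $y^*$ is unique, and $\pi^*$ has a deterministic extension to $\mathbb S\setminus\mathbb S^*$ under which an arm is unichain.

Fix this extension. Let $G$ be the generator of the resulting chain on $\mathcal I$, so that $y^*G=0$. An action is *conforming* if $\pi^*(a\mid s)>0$. Let $n_t$ count the nonconforming decisions up to time $t$.

Label the tight budgets $1,\dots,d$, with $d\ge1$. From now on, the vectors $\alpha$ and $c(i)$ contain only these coordinates. Let $\Gamma$ be the matrix with rows $c(i)$. The *slack* is

$$\sigma_t=N\alpha-Y_t\Gamma\in\mathbb R^d_+.$$

Every solvable LP has a strictly complementary primal-dual pair [19]. Since $y^*$ is unique, there are prices $\lambda_1,\dots,\lambda_d>0$ and reduced costs $\Delta(i)>0$ such that every feasible $y$ satisfies

$$R^{\rm rel}-r\cdot y=\lambda\cdot(\alpha-y\Gamma)+\sum_{i\notin\mathcal I^*}\Delta(i)y(i).\tag{3}$$

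An *event* is a pair $\omega=(i,s')$ with $Q(i,s')>0$. It occurs at rate $N\rho_\omega(Y_t/N)$, where $\rho_\omega(y)=y(i)Q(i,s')$. We write $\rho_\omega=\rho_\omega(y^*)$. Responding with action $a$ changes the slack by $z_\omega(a)=c(i)-c(s',a)$.

## III. Reserve policy

The policy uses one subroutine to bring $Y_t/N$ near $y^*$ and another to maintain a logarithmic reserve.

### A. Staged release

Fix an integer $m$ and a time $T_1$. Form $m'=m-\lceil3/\min_{k\in[K]}\alpha_k\rceil$ disjoint groups of $\lfloor N/m\rfloor$ arms. Group $j$ chooses action $0$ before time $jT_1$ and samples from $\pi^*$ afterwards. All other arms choose action $0$. The subroutine ends at time $T_0=(m'+1)T_1$.

### B. Non-degeneracy and local stability

Exchanges between supported actions span the space

$$\mathcal N=\Big\{u\in\mathbb R^{\mathcal I}:\operatorname{supp}u\subseteq\mathcal I^*,\ \sum_a u(s,a)=0\text{ for all }s\Big\}.$$

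**Assumption 2 (Non-degeneracy).** The map $u\mapsto u\Gamma$ is a bijection from $\mathcal N$ to $\mathbb R^d$.

Let $\Gamma^+$ have rows in $\mathcal N$ and satisfy $\Gamma^+\Gamma=I_d$. The projection $\Pi=I-\Gamma\Gamma^+$ annihilates $\mathcal N$. With $\xi_t=(Y_t-Ny^*)\Pi$, we have

$$Y_t-Ny^*=\xi_t-\sigma_t\Gamma^+.\tag{4}$$

The process $\xi_t$ lies in $\mathcal V=\{v:v\Gamma=0,\ \sum_iv(i)=0\}$. Let $\Phi$ be the operator $v\mapsto vG\Pi$ on $\mathcal V$.

**Assumption 3 (Local stability).** All eigenvalues of $\Phi$ have negative real part.

If an instance satisfies the assumptions of [1] and has a unique LP solution, then giving its arms independent unit-rate clocks yields Assumptions 1–3 (Appendix A).

### C. The cost of the reserve

For $p\in\mathbb R^d$, define

$$m_\omega(p)=\max_{a\text{ conforming}}p\cdot z_\omega(a),\qquad H(p)=\sum_\omega\rho_\omega\big(e^{-m_\omega(p)}-1\big).\tag{5}$$

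Let $\mathcal R=\{p\ge0:p\ne0,\ H(p)=0\}$ be the set of *Cramér roots*, and put

$$\boxed{\ \kappa=\min\{\lambda\cdot x:\ x\ge0,\ \ p\cdot x\ge1\text{ for all }p\in\mathcal R\}.\ }\tag{6}$$

Let $\theta_k$ be the positive root of $\theta\mapsto H(\theta\mathbf e_k)$, with $\theta_k=\infty$ if there is none.

An instance is *ordered* if every state has a conforming action whose cost vector is coordinatewise smallest among its conforming actions. We write $z^-_\omega$ for the increment under this cheapest action. Every instance with one tight budget is ordered.

**Lemma 1.** Under Assumptions 1 and 2:

1. $\sum_\omega\rho_\omega m_\omega(p)\ge|p|/C$ for all $p\in\mathbb R^d$.
2. The set $\mathcal O=\{0\}\cup\{H<0\}$ is open. If $H(p)\le0$, then $tp\in\mathcal O$ for $0\le t<1$.
3. The minimum in (6) is attained. It is positive exactly when $m_\omega(p)<0$ for some $p\ge0$ and some $\omega$ with $\rho_\omega>0$.
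4. For an ordered instance, $\kappa=\sum_{k\le d}\lambda_k/\theta_k$.

### D. Two local rules

**Potential rule.** Fix $\epsilon\in(0,1/4)$ and a minimizer $x^\circ$ of (6). Define

$$\mathcal C=\operatorname{conv}\big(\{p\in\mathcal R:\|p\|_1\le1/\epsilon\}\cup\{\mathbf e_k/\epsilon:k\le d\}\big),\qquad V(x)=\min_{p\in\mathcal C}p\cdot x.$$

The target $\hat x=(1+6\epsilon)(x^\circ+\epsilon\mathbf 1)$ satisfies $V(\hat x)\ge1+6\epsilon$. For a small $\beta\in(0,1)$, let $L=1+1/\epsilon$ and $\delta=\beta\epsilon/L^2$, and set

$$\begin{aligned}f(x)&=(1-\epsilon)\big(1+6\epsilon-V(x)\big)^++\beta|x-\hat x|,\\ F(x)&=\min_u\Big\{f(u)+\frac{|x-u|^2}{2\delta}\Big\},\qquad W(\sigma)=N^{F(\sigma/\log N)-\beta\epsilon}.\end{aligned}\tag{7}$$

> At event $\omega$ with slack $\sigma$: if $V(\sigma)\le\epsilon\log N$, choose action $0$. Otherwise choose a conforming action minimizing $W(\sigma+z_\omega(a))$.

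**Threshold rule.** This rule applies to ordered instances. Fix small $\beta,\gamma\in(0,1)$ and a large constant $B\ge1$. Let $\varphi(0)=0$ and $\varphi'(u)=\max\{-1,\min\{u,\beta\}\}$, and set

$$\hat\sigma_k=\frac{\log N}{\theta_k}+2B,\qquad W(\sigma)=\exp\Big(\gamma B\sum_k\varphi\Big(\frac{\sigma_k-\hat\sigma_k}{B}\Big)\Big).\tag{8}$$

> At event $\omega$ with slack $\sigma$: if $\sigma_k\le\hat\sigma_k-B$ for some $k$, choose the cheapest conforming action. Otherwise choose a conforming action minimizing $W(\sigma+z_\omega(a))$.

### E. Reserve policy and feasibility

The *reserve policy* repeats a fixed epoch: staged release for time $T_0$, followed by one of the local rules for time $N^2$. Any prescribed action that would violate (1) is replaced by action $0$, so the policy is feasible by (2). The parameters $m,T_1,\beta,\gamma,B$ are chosen in Appendices B and C and do not depend on $N$.

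## IV. Optimality gap

**Theorem 1 (Exact gap to the LP).** Under Assumptions 1–3,

$$R^{\rm rel}-R^*(N)=(\kappa+o(1))\frac{\log N}{N}.$$

The reserve policy $\pi$ with the potential rule satisfies $R^{\rm rel}-R(\pi)\le(\kappa+C_1\epsilon)\log N/N$ for large $N$, where $C_1$ depends only on the instance.

**Theorem 2 (An $O(1/N)$ optimality gap).** Suppose in addition that the instance is ordered and that

$$\text{for each }k\le d,\text{ either }\theta_k<\infty\text{ or }z^-_{\omega,k}\ge0\text{ for every event }\omega.\tag{9}$$

Then the reserve policy $\pi$ with the threshold rule satisfies $R^*(N)-R(\pi)=O(1/N)$, and

$$R^{\rm rel}-R^*(N)=\Big(\sum_{k\le d}\frac{\lambda_k}{\theta_k}\Big)\frac{\log N}{N}+O\Big(\frac1N\Big).$$

**Theorem 3 (Instability).** Suppose Assumptions 1 and 2 hold and $\Phi$ has an eigenvalue with positive real part. Then $R^{\rm rel}-R^*(N)=\Omega(1/\sqrt N)$.

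**Example (Budgets cannot be treated separately).** At rate $1$, each arm becomes urgent or optional with equal probability. An urgent arm earns $2$ while holding one unit of either resource. An optional arm can use only resource 1 and then earns $1$. Idle arms earn nothing, and $\alpha=(1/3,1/3)$.

The unique LP solution serves every urgent arm and fills both budgets. It has $\lambda=(1,1)$ and $\Phi=-I$. For $p\ge0$,

$$H(p)=\tfrac16\big(1+e^{-p_1}+e^{-p_2}\big)\big(1+e^{\min(p_1,p_2)}\big)-1.$$

Here $\theta_1=\theta_2=\infty$, so neither resource needs a logarithmic reserve on its own. However, $(\log2,\log2)$ is a root, and every other root dominates it. The gap is therefore asymptotic to $(\log_2N)/N$. The synchronous version has gap $O(1/N)$ by [1].

**Loss networks.** Jobs of class $j$ arrive as a Poisson process of rate $N\Lambda_j>0$ and are admitted or rejected immediately. An admitted job pays $r_j$. It holds $c_{jk}\ge0$ units of resource $k$, not all zero, for an independent phase-type duration of mean $1/\mu_j$. Resource $k$ has capacity $N\alpha_k>0$. Let $v^*(N)$ be the optimal long-run revenue rate, and let

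$$v^{\rm rel}=\max\Big\{\sum_jr_jx_j:\ \sum_jc_{jk}x_j/\mu_j\le\alpha_k\ \ \forall k,\quad 0\le x_j\le\Lambda_j\Big\}.$$

Suppose the optimum $x^*$ is unique, with tight resources $1,\dots,d$ and dual prices $\lambda$. Put $\mathcal J^+=\{j:x_j^*=\Lambda_j\}$ and $\mathcal J^0=\{j:0<x_j^*<\Lambda_j\}$.

**Theorem 4 (Loss networks).** Suppose the vectors $(c_{jk})_{k\le d}$, $j\in\mathcal J^0$, form a basis of $\mathbb R^d$. Let $\theta_k$ be the positive root of

$$\sum_{j\in\mathcal J^+}\Lambda_j(e^{\theta c_{jk}}-1)+\sum_jx_j^*(e^{-\theta c_{jk}}-1)=0,$$

or $\infty$ if there is none. Then

$$Nv^{\rm rel}-v^*(N)=\Big(\sum_{k\le d}\frac{\lambda_k}{\theta_k}\Big)\log N+O(1).$$

A policy that observes only the time, the free capacities and the arriving class earns $v^*(N)-O(1)$.

When $c_{jk}\in\{0,1\}$, the number $e^{\theta_k}$ is the total admitted flow through resource $k$ divided by the flow of its fully admitted classes.

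We do not treat degenerate LPs or marginal stability. For unordered instances, we determine only the leading term.

## V. Analysis of the reserve policy

### A. Proof outline

Fix $N$ and a policy. Take any sequence $T\to\infty$ along which the time-averaged law of $Y_t$ and the ratio $\mathbb En_T/T$ converge. Write $\overline{\mathbb E}$ for expectation under the limiting law and $\bar\nu$ for the limiting ratio. It suffices to bound the total loss $\mathcal G=NR^{\rm rel}-r\cdot\overline{\mathbb E}Y$ along every such sequence.

**Lemma 2 (Loss).** Under Assumption 1,

$$\lambda\cdot\overline{\mathbb E}\sigma+\bar\nu/C\ \le\ \mathcal G\ \le\ \lambda\cdot\overline{\mathbb E}\sigma+C\bar\nu.$$

**Lemma 3 (Linear dynamics).** Under Assumptions 1 and 2, every policy satisfies

$$d\xi_t=\xi_t\Phi\,dt+dA_t+dM_t,\qquad |dA_t|\le C(|\sigma_t|\,dt+dn_t).$$

Here $A$ takes values in $\mathcal V$ and $M=\sum_\omega j_\omega M^\omega$. The vectors $j_\omega\in\mathcal V$ are fixed, and $M^\omega$ is the compensated count of event $\omega$.

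The remaining lemmas use Assumptions 1–3. The first shows that every policy must hold a reserve.

**Lemma 4 (Necessary reserve).** Let $D=\bar\nu+\overline{\mathbb E}(|\sigma|-\sqrt N)^+$. For each fixed $p\in\mathcal R$, every policy satisfies

$$\overline{\mathbb E}(\log N-p\cdot\sigma)^+\le2\log(1+D)+C.$$

The next four concern the reserve policy. We write $\mathcal L$ for the generator under a local rule.

**Lemma 5 (Staged release).** For every $\eta_0>0$ there are $m,T_1$ such that, from any feasible configuration, $\mathbb P(|Y_{T_0}-Ny^*|>\eta_0N)\le Ce^{-N/C}$.

**Lemma 6 (Drift).** Consider the potential rule, or the threshold rule under (9). For suitable parameters there are constants $C_0,\eta>0$ and $b\in(0,1/2]$ such that:

- (W1) $\log W$ is $C_0$-Lipschitz, and $|\sigma|/C_0-C_0\log N\le\log W(\sigma)\le C_0(|\sigma|+\log N)$.
- (W2) If $|Y-Ny^*|\le\eta N$, then $\mathcal LW\le N(C_0-W/C_0)$.
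- (W3) If $|Y-Ny^*|\le\eta N$, a nonconforming decision requires $W\ge N^b$. Under the potential rule it requires $W\ge N^{1+\epsilon}$.

**Lemma 7 (Containment).** There is $\eta_0>0$ with the following property. Start either rule of Lemma 6 with $|Y_0-Ny^*|\le\eta_0N$, and let $\tau=\inf\{t:|Y_t-Ny^*|>\eta N\}$. Then:

1. $\mathbb E[W(\sigma_t);\,t<\tau]\le C$ for all $t\ge1$.
2. With probability $1-O(N^{-3})$, we have $\tau>N^2$ and $|Y_t-Ny^*|\le N/\log^2N$ for all $t\in[\log N,N^2]$.

**Lemma 8 (Blocking).** Consider the threshold rule under (9), and let $\nu(Y)$ be its rate of nonconforming decisions. There is a function $U:\mathbb R_+^d\to[0,d]$ such that $\mathcal LU\le C-\nu(Y)/C$ whenever $|Y-Ny^*|\le N/\log^2N$.

### B. Proofs of Theorems 1 and 2

*Lower bounds.* Take finitely many roots $p_j\in\mathcal R$ and weights $w_j\ge0$ with $\sum_jw_jp_j\le\lambda$. Put $\kappa'=\sum_jw_j$ and $\lambda_{\min}=\min_k\lambda_k$. For every $\sigma\ge0$,

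$$\lambda\cdot\sigma\ge\kappa'\log N-\sum_jw_j(\log N-p_j\cdot\sigma)^++\lambda_{\min}(|\sigma|-\sqrt N)^+.$$

For $|\sigma|\le\sqrt N$, this follows from $\sum_jw_jp_j\le\lambda$. Otherwise it follows from $\lambda\cdot\sigma\ge\lambda_{\min}|\sigma|$ and $\lambda_{\min}\sqrt N\ge\kappa'\log N$. Lemmas 2 and 4 now give

$$\mathcal G\ge\kappa'\log N-2\kappa'\log(1+D)+D/C-C\ge\kappa'\log N-C.\tag{10}$$

For Theorem 2, take $p_k=\theta_k\mathbf e_k$ and $w_k=\lambda_k/\theta_k$ for the finite $\theta_k$. Then $\kappa'=\kappa$.

For Theorem 1, we may assume $\kappa>0$. Fix $0\le\kappa''<\kappa$. The open sets $\{x:p\cdot x<1\}$, $p\in\mathcal R$, cover the compact set $\{x\ge0:\lambda\cdot x\le\kappa''\}$. Hence finitely many constraints of (6) already force a value above $\kappa''$. Duality for that finite LP gives weights with $\kappa'>\kappa''$. Apply (10) and let $\kappa''\uparrow\kappa$.

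*Upper bounds.* Choose $\eta_0$ by Lemma 7 and then $m,T_1$ by Lemma 5. We bound the expectations of $\int\lambda\cdot\sigma_t\,dt$ and of the number of nonconforming decisions over one epoch, uniformly in its starting configuration.

Both the slack and the event rate are $O(N)$. Staged release and the first $\log N$ time units of the local rule therefore contribute $O(N\log N)$. The failure events of Lemmas 5 and 7 have probability $O(N^{-3})$, and contribute $O(N^{3/2})$ by Cauchy–Schwarz. Both contributions vanish after division by the epoch length.

For the potential rule, inequality (13) in Appendix C gives

$$|\sigma-\hat x\log N|\le\tfrac32\epsilon\log N+W(\sigma)/\beta.$$

Lemma 7(1) then yields $\lambda\cdot\overline{\mathbb E}\sigma\le(\lambda\cdot\hat x+2\epsilon|\lambda|)\log N$. By (W3) and Markov's inequality, $\bar\nu\le CN\cdot N^{-1-\epsilon}+o(1)=o(1)$. Since $\lambda\cdot\hat x=(1+6\epsilon)(\kappa+\epsilon\|\lambda\|_1)$, Lemma 2 gives the stated bound on the policy. Letting $\epsilon\downarrow0$ completes Theorem 1.

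For the threshold rule, $|\sigma-\hat\sigma|\le C(1+W(\sigma))$. Lemma 7(1) gives $\lambda\cdot\overline{\mathbb E}\sigma\le\kappa\log N+C$. Apply Dynkin's formula to $U$ on $[\log N,N^2]$, stopped when $|Y_t-Ny^*|>N/\log^2N$. By Lemma 8, the expected number of nonconforming decisions before stopping is at most $CN^2$. By Lemma 7(2), this gives $\bar\nu\le C$. Hence $\mathcal G\le\kappa\log N+C$, which together with (10) proves Theorem 2. ∎

Theorems 3 and 4 are proved in Appendices D and E.

## Appendix A. Auxiliary facts about the assumptions

### A. Comparison with the synchronous model

Surjectivity in Assumption 2 is the rank condition of [1], because $\mathcal N$ is the kernel of the non-budget equations in its linear system. A unique solution is a vertex, so $|\mathcal I^*|\le|\mathbb S^*|+d$. Thus $\dim\mathcal N\le d$, and surjectivity implies bijectivity.

Let $\mathcal V^*$ be the subspace of $\mathcal V$ supported on $\mathcal I^*$. It is invariant under $\Phi$. On the coordinates outside $\mathcal I^*$, the operator $\Phi$ acts as the transient block of $G$. Hence

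$$\text{all eigenvalues of }\Phi\text{ on }\mathcal V/\mathcal V^*\text{ have negative real part.}\tag{11}$$

Taking state marginals identifies $\mathcal V^*$ with the zero-sum vectors on $\mathbb S^*$. The inverse is the linear map used by the policy of [1]. When $q\equiv1$, this identification turns $\Phi$ into $\Phi_{\rm sync}-I$, where $\Phi_{\rm sync}$ is the stability matrix of [1]. So a spectral radius below $1$ for $\Phi_{\rm sync}$ implies Assumption 3.

### B. An unstable instance

Take three states, actions $\{0,1\}$, $c(s,a)=a$ and $\alpha=1/2$. State 1 moves at rate $1$, to state 2 under action $0$ and to state 3 under action $1$. States 2 and 3 return to state 1 at rate $1/2$. The only nonzero rewards are $r(2,1)=3$ and $r(3,0)=2$.

Every cycle has mean length $3$, and the four cycle types have (cost, reward) equal to $(0,0)$, $(1,4)$, $(2,6)$ and $(3,0)$. The unique optimum mixes the middle two equally. In the coordinates $(v(2,1),v(3,0))$ on $\mathcal V^*$,

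$$\Phi=\begin{pmatrix}-1/2&-1\\-1&-1/2\end{pmatrix}.$$

This matrix has eigenvalue $1/2$, so Theorem 3 applies.

### C. Proof of Lemma 1

The mean slack drift under $\pi^*$ is

$$\sum_\omega\rho_\omega\sum_a\pi^*(a\mid s')z_\omega(a)=-y^*G\Gamma=0.$$

Hence $\sum_\omega\rho_\omega m_\omega(p)\ge0$. Equality requires $p\cdot c(s,a)$ to be constant over the conforming actions of each $s\in\mathbb S^*$. Then $p\cdot(u\Gamma)=0$ for all $u\in\mathcal N$, so $p=0$. Continuity and positive homogeneity give part 1.

It follows that $H(p)\le-|p|/C+C|p|^2$ near $0$. Also, $t\mapsto H(tp)$ is convex on $[0,\infty)$. These two facts give part 2.

By part 2, $\mathcal R$ is closed and bounded away from $0$. So (6) is feasible, and its minimum is attained because $\lambda>0$. The minimum is positive exactly when $\mathcal R\ne\emptyset$. The ray through $p\neq 0$ contains a positive root exactly when $m_\omega(p)<0$ for some $\omega$ with $\rho_\omega>0$. This gives part 3.

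In an ordered instance, $H(p)=\sum_\omega\rho_\omega(e^{-p\cdot z^-_\omega}-1)$ is convex on $\mathbb R^d_+$. Suppose $p\ge0$ is nonzero and $\sum_kp_k/\theta_k<1$. Then $p$ is a convex combination of $0$ and points $t_k\mathbf e_k$ with $0<t_k<\theta_k$, so $H(p)<0$. Therefore $(1/\theta_k)_k$ is feasible in (6). The roots $\theta_k\mathbf e_k$ show that it is coordinatewise minimal, which gives part 4. ∎

## Appendix B. General lemmas on the dynamics

### A. Proof of Lemma 2

The counts are bounded, so long-run inflows and outflows balance. Thus $\overline{\mathbb E}Y/N$ is feasible for (LP). By (3), it suffices to show that $S=\sum_{i\notin\mathcal I^*}\overline{\mathbb E}Y(i)$ satisfies $\bar\nu/C\le S\le C\bar\nu$.

Every nonconforming decision enters a pair outside $\mathcal I^*$. Pair $i$ is entered at long-run rate $q(i)\overline{\mathbb E}Y(i)$. Hence $\bar\nu\le CS$.

Let $h(i)$ be the mean time to reach $\mathcal I^*$ from $i$ under $\pi^*$. With conforming decisions, the bounded process $Y_t\cdot h$ has drift $-\sum_{i\notin\mathcal I^*}Y_t(i)$. Each nonconforming decision adds at most $C$. Averaging gives $S\le C\bar\nu$. ∎

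### B. Proof of Lemma 3

For $\omega=(i,s')$ and a conforming action $a$, put $j_\omega=(\mathbf e_{(s',a)}-\mathbf e_i)\Pi$. This does not depend on $a$, because $\Pi$ annihilates $\mathcal N$ and states outside $\mathbb S^*$ have one conforming action.

Thus $\xi$ jumps by $j_\omega$ at event $\omega$, plus a bounded correction if the decision is nonconforming. By $y^*G=0$ and (4),

$$\sum_\omega N\rho_\omega(Y/N)j_\omega=YG\Pi=\xi\Phi-\sigma\Gamma^+G\Pi.$$

Collect the last term and the corrections in $A$. ∎

Events occur at total rate at most $CN$ and have bounded jumps. The Burkholder–Davis–Gundy and Bernstein martingale inequalities therefore give

$$\mathbb E\Big|\int dM_u\,\psi(u)\Big|^4\le CN^2,\qquad \mathbb P\Big(\sup_{0\le u\le1}|M_{t+u}-M_t|>N^{3/4}\Big)\le Ce^{-\sqrt N/C},\tag{12}$$

for every $t$ and every deterministic integrand with $\|\psi(u)\|\le Ce^{-|u-t|/C}$.

### C. Proof of Lemma 5

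First ignore (1), so that the arms are independent. Choose $T_1$ so that, after any time of at least $T_1$ and from any initial pair, two things hold. An arm using action $0$ has expected costs at most $1/m$, and an arm using $\pi^*$ has law within $1/m$ of $y^*$ in $\ell^1$.

Before $T_1$ only action $0$ is chosen, so (1) holds. At each later time, at most one group has been in its current mode for less than $T_1$. The expected use of each resource $k\in[K]$ is then at most

$$N\big(\alpha_km'/m+2/m\big)\le N(\alpha_k-1/m).$$

Take a grid of $[T_1,T_0]$ with mesh $1/(8m\max_iq(i))$. By Hoeffding's inequality and a Poisson tail bound, with probability $1-Ce^{-N/C}$ the usage at every grid point is within $N/(2m)$ of its mean, and every cell contains at most $N/(4m)$ events. On this event (1) always holds, so the actual process agrees with the independent one.

For the independent process, $\|\mathbb EY_{T_0}-Ny^*\|_1\le C'N/m+2m$ with $C'$ independent of $m$. Choose $m$ large and apply Hoeffding's inequality once more. ∎

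## Appendix C. Detailed upper-bound proofs

### A. Proof of Lemma 6

Take $\eta$ small enough that the non-tight budgets never block an action when $|Y-Ny^*|\le\eta N$.

For both rules, $p=-\nabla\log W(\sigma)$ is bounded and is $(C/\ell)$-Lipschitz in $\sigma$. Here $\ell=\log N$ for (7) and $\ell=B$ for (8). If $z_\omega$ is the increment that the rule selects, Taylor expansion gives

$$\frac{\mathcal LW}{NW}\le\sum_\omega\rho_\omega(e^{-p\cdot z_\omega}-1)+C\eta+\frac C\ell.\tag{$*$}$$

When the rule minimizes $W$ over conforming actions, the sum may be replaced by $H(p)$.

For (W2), it suffices to bound this sum by a negative constant outside a region where $W$ is bounded. We then take $\eta$ small and $\ell$ large. Inside that region, $\mathcal LW\le CN$.

**Potential rule.** The function $f$ is convex and $L$-Lipschitz. Its Moreau envelope $F$ is convex, has a $(1/\delta)$-Lipschitz gradient, and satisfies $\nabla F(x)=(x-u)/\delta\in\partial f(u)$ at the minimizer $u$ in (7) [20]. Consequently $|x-u|\le\delta L$ and $f-\delta L^2/2\le F\le f$. In particular, $F(\hat x)=0$ and

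$$F(x)\ge f(u),\qquad F(x)\ge\beta|x-\hat x|-\beta\epsilon/2,\qquad |V(x)-V(u)|<\epsilon.\tag{13}$$

These properties give (W1).

*Supergradients of $V$.* The supergradients of $V$ at $u$ are the minimizers of $p'\cdot u$ over $\mathcal C$. We claim that if $V(u)>0$, every such $p'$ lies in $\mathcal C_0=\mathcal C\cap\{H\le0\}$.

Suppose instead that $H(p')>0$. Then $tp'\in\mathcal R$ for some $t\in(0,1)$. Since $\|tp'\|_1\le1/\epsilon$, we have $tp'\in\mathcal C$. But $tp'\cdot u=tV(u)<V(u)$, a contradiction.

*Choice of $\beta$.* By Lemma 1(2), the compact set

$$\mathcal C_1=\{tp':0\le t\le1-\epsilon,\ p'\in\mathcal C_0\}$$

lies in the open set $\mathcal O$.

Let $H_0(p)=\sum_\omega\rho_\omega(e^{-p\cdot z_\omega(0)}-1)$. For $p\ge0$, condition (2) gives $p\cdot z_\omega(0)\ge\max\{0,m_\omega(p)\}$. By Lemma 1(1), $H_0<0$ on the compact set $(1-\epsilon)\mathcal C$.

Choose $\beta$ so that the closed $\beta$-neighborhood of $\mathcal C_1$ lies in $\mathcal O$, and $H_0<0$ on the closed $\beta$-neighborhood of $(1-\epsilon)\mathcal C$. Put $x=\sigma/\log N$, so that $p=-\nabla F(x)$.

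*Case $V(x)>\epsilon$.* Every $\sigma_k$ exceeds $\epsilon^2\log N\ge1$, so all actions are feasible and the decision is conforming. By (13), $V(u)>0$. The claim and the subdifferential sum rule place $p$ within $\beta$ of $\mathcal C_1$.

If $W\ge1$, then $F(x)\ge\beta\epsilon$. Convexity and (13) give

$$|p|\ge\frac{F(x)}{|x-\hat x|}\ge\frac{\beta F(x)}{F(x)+\beta\epsilon/2}\ge\frac{2\beta}3.$$

So $p$ lies in a fixed compact subset of $\{H<0\}$, as required.

*Case $V(x)\le\epsilon$.* The rule chooses action $0$, so the sum in $(*)$ is $H_0(p)$. Since $V(u)<2\epsilon$, the vector $p$ is within $\beta$ of $(1-\epsilon)\mathcal C$. Thus $H_0(p)\le-1/C$. Moreover,

$$F(x)\ge f(u)\ge(1-\epsilon)(1+4\epsilon)\ge1+2\epsilon,$$

so $W\ge N^{1+\epsilon}$. This proves (W2) and (W3).

**Threshold rule.** Property (W1) follows from $\beta|u|-1\le\varphi(u)\le|u|$ and $|\varphi'|\le1$. Put $x=(\sigma-\hat\sigma)/B$. Then $p\in\gamma[-\beta,1]^d$.

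Suppose that some $x_k\le-1$, so that $p_k=\gamma$. The selected increment satisfies $z_\omega\ge z_\omega^-$, even when action $0$ is substituted. By Lemma 1(1), every coordinate of $\sum_\omega\rho_\omega z^-_\omega$ is at least $1/C$. Splitting $p$ into positive and negative parts gives

$$\sum_\omega\rho_\omega(e^{-p\cdot z_\omega}-1)\le-\gamma/C+C\gamma\beta+C\gamma^2,$$

with $C$ independent of $\beta$ and $\gamma$. Choose $\beta,\gamma$ so that this is negative and $\gamma[-1,1]^d\subset\mathcal O$.

Otherwise every $\sigma_k$ exceeds $B\ge1$, and the rule minimizes $W$ over conforming actions. If $|x|\ge1$, then $p$ is bounded away from $0$, so $H(p)\le-1/C$. If $|x|<1$, then $W$ is bounded. The negative constants in both cases do not depend on $B$, so a large $B$ gives (W2).

A nonconforming decision requires $\sigma_k+z^-_{\omega,k}<0$ for some $k$. Then $\sigma_k<1$, and $\theta_k<\infty$ by (9). Hence $W\ge N^{\gamma/\theta_k}$, which gives (W3). ∎

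### B. Proof of Lemma 7

Write $W_t=W(\sigma_t)$. By (W2) and Dynkin's formula for $e^{Nt/C_0}W_t$, stopped at $\tau$,

$$\mathbb E[W_t;\,t<\tau]\le W_0e^{-Nt/C_0}+C_0^2.$$

By (W1), $\log W_0\le C\eta_0N+C\log N$. Taking $\eta_0$ small proves part 1.

For an integer $0\le j\le N^2$ and a small constant $\vartheta>0$, consider

$$Z_t=(W_t+N^b)e^{\vartheta(n_t-n_j)},\qquad j\le t\le(j+1)\wedge\tau.$$

By (W1) and (W3), the value of $W+N^b$ just after a nonconforming decision is at most $CW_{t-}$. The drift of $Z$ is therefore at most

$$e^{\vartheta(n_t-n_j)}N\big(C_0-W_t/C_0+C\vartheta W_t\big)\le C_0N^{1-b}Z_t.$$

Hence $Z_te^{-C_0N^{1-b}(t-j)}$, stopped at $\tau$, is a nonnegative supermartingale. For $j\ge1$, part 1 gives $\mathbb E[Z_j;\,j<\tau]\le C+N^b$.

Apply the maximal inequality and a union bound over $j$. Outside an event of probability $N^{O(1)}\exp(C_0N^{1-b}-N^{1-b/2})$, we have on all these intervals

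$$\log Z_t\le u_j:=N^{1-b/2}+C\eta_0N\,\mathbf 1\{j=0\}.$$

Then $|\sigma_t|$ and $n_t-n_j$ are at most $Cu_j$. By (12), we may also assume that the increments of $M$ on these intervals are at most $N^{3/4}\le u_j$.

Assumption 3 gives $\|e^{t\Phi}\|\le Ce^{-t/C}$. Apply variation of constants to Lemma 3, integrating the martingale term by parts on each unit interval. Together with (4), this gives

$$|Y_t-Ny^*|\le C\eta_0Ne^{-t/C}+CN^{1-b/2},\qquad t\le\tau\wedge N^2.$$

The constants do not depend on $\eta_0$. If $C\eta_0<\eta/2$, this excludes $\tau\le N^2$ and proves part 2. ∎

### C. Proof of Lemma 8

For each finite $\theta_k$, put $\theta_k'=\theta_k-1/\log N$ and $U_k(\sigma)=e^{-\theta_k'\sigma_k}$. Let $U=\sum_kU_k$. Convexity along the $k$th axis gives $H(\theta_k'\mathbf e_k)\le-1/(C\log N)$. In the stated region, it follows that

$$\sum_\omega\rho_\omega(Y/N)\big(e^{-\theta_k'z^-_{\omega,k}}-1\big)\le0.$$

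Suppose the rule prescribes the cheapest conforming action. If that action were always executed, every $U_k$ would have nonpositive drift. Substituting action $0$ can only decrease each $U_k$.

If resource $k$ causes the substitution, then $\theta_k<\infty$ and $\sigma_k<1$. An increment from a fixed finite set of negative numbers is replaced by a nonnegative one. This lowers $U_k$ by at least $1/C$. Hence $\mathcal LU\le-\nu(Y)/C$.

In the other case, $\nu(Y)=0$ and $\sigma_k\ge\theta_k^{-1}\log N$ for all $k$. Then $U\le C/N$, so $\mathcal LU\le C$. ∎

## Appendix D. Detailed lower-bound proofs

### A. Proof of Lemma 4

Put $g_t=(|\sigma_t|-\sqrt N)^+$ and $\chi_t=(|Y_t-Ny^*|-N^{3/4})^+$. Lemma 3, Assumption 3 and (4) give

$$|Y_t-Ny^*|\le CNe^{-t/C}+C\sqrt N+Cg_t+C\int_0^te^{-(t-u)/C}(g_u\,du+dn_u)+|I_t|,$$

where $I_t=\int_0^tdM_u\,e^{(t-u)\Phi}$. By (12),

$$\mathbb E\big(|I_t|-N^{3/4}/2\big)^+\le8N^{-9/4}\,\mathbb E|I_t|^4\le C.$$

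Averaging over time yields

$$\overline{\mathbb E}\chi\le C(1+D).\tag{14}$$

Let $p'=(1+1/\log N)p$. Convexity along the ray and $H(p/2)<0$ give $H(p')\ge1/(C\log N)$. By continuity, $H(p'/2)\le-1/C$.

Set $w=Ne^{-p'\cdot\sigma}\in(0,N]$ and $\psi(w)=((\sqrt w-1)^+)^2$. The function $\psi$ is nondecreasing, and

$$w-2\sqrt w\le\psi(w)\le w-2\sqrt w+1.$$

A conforming decision at event $\omega$ multiplies $w$ by at least $e^{-m_\omega(p')}$. It therefore changes $\psi(w)$ by at least

$$w\big(e^{-m_\omega(p')}-1\big)-2\sqrt w\big(e^{-m_\omega(p'/2)}-1\big)-1.$$

For a nonconforming decision, the same bound holds after subtracting $CN$.

Let $H_Y$ denote (5) with the rates $\rho_\omega(Y/N)$. Since $\psi(w)$ is bounded, its average drift is zero. Dividing by $N$ gives

$$\overline{\mathbb E}\big[wH_Y(p')-2\sqrt w\,H_Y(p'/2)\big]\le C(1+\bar\nu).$$

At both arguments, $|H_Y-H|\le CN^{-1/4}+C\chi/N$. Because $w\le N$, the expression in brackets is at least $\sqrt w/C-C\chi$. By (14), $\overline{\mathbb E}\sqrt w\le C(1+D)$.

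Finally, $p\cdot\sigma\le\log N$ implies $w\ge e^{\log N-p\cdot\sigma-1}$. Thus

$$\overline{\mathbb E}\exp\big(\tfrac12(\log N-p\cdot\sigma)^+\big)\le1+\sqrt e\ \overline{\mathbb E}\sqrt w\le C(1+D).$$

Jensen's inequality completes the proof. ∎

### B. Proof of Theorem 3

Let $\zeta$ be an eigenvalue with $\operatorname{Re}\zeta>0$. Choose a nonzero complex-valued linear functional $\phi$ on $\mathcal V$ with $\phi(v\Phi)=\zeta\phi(v)$. By (11), $\phi$ does not vanish on $\mathcal V^*$.

The chain on $\mathcal I^*$ is irreducible, so its jumps span the zero-sum vectors supported on $\mathcal I^*$. Their images under $\Pi$ span $\mathcal V^*$. Hence $\phi(j_\omega)\ne0$ for some event $\omega=(i,s')$ with $i\in\mathcal I^*$.

Since $\xi$ is bounded, Lemma 3 can be integrated forward to infinity:

$$\phi(\xi_t)+\int_t^\infty e^{-\zeta(u-t)}\phi(dM_u)=B_t:=-\int_t^\infty e^{-\zeta(u-t)}\phi(dA_u).$$

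With $\mathcal F_t$ the history up to time $t$, it follows that

$$Z_t:=\int_t^{t+1}e^{-\zeta(u-t)}\phi(dM_u)=\mathbb E[B_t\mid\mathcal F_{t+1}]-\mathbb E[B_t\mid\mathcal F_t].$$

So $\mathbb E|Z_t|\le2\mathbb E|B_t|$. By Lemmas 2 and 3, the time average of the right side is at most $C\mathcal G$.

Distinct events never occur together, so $\mathbb E|Z_t|^2\ge C^{-1}\int_t^{t+1}\mathbb EY_u(i)\,du$. By (12), $\mathbb E|Z_t|^4\le CN^2$. Hölder's inequality gives

$$\mathbb E|Z_t|\ge\frac{(\mathbb E|Z_t|^2)^{3/2}}{(\mathbb E|Z_t|^4)^{1/2}}.$$

Averaging and using Jensen's inequality, we obtain $\mathcal G\ge(\overline{\mathbb E}Y(i))^{3/2}/(CN)$.

If $\mathcal G\le\sqrt N$, then $\overline{\mathbb E}Y/N$ is a feasible LP point within $N^{-1/2}$ of optimal. Uniqueness gives $\overline{\mathbb E}Y(i)\ge Ny^*(i)/2$ for large $N$. In either case, $\mathcal G\ge\sqrt N/C$. ∎

## Appendix E. Proof of Theorem 4

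Rescale the resources so that $c_{jk}\le1$. This leaves $\lambda_k/\theta_k$ unchanged.

We may assume that each duration starts in a fixed phase. Indeed, uniformize its phase process and treat the time until the first tick as a new initial phase. Revealing phases only strengthens the lower bound, and our policy will not use them.

Let $Y_t$ count jobs by class and phase. Let $y^*$ be the fluid equilibrium at admission rates $x^*$. The events are arrivals, phase changes and departures. As before, $|Y_t|\le CN$, jumps are bounded, and the event rates are $N\rho_\omega(Y_t/N)$ with $\rho_\omega$ affine.

Only arrivals require a decision. Admission is conforming on $\mathcal J^+\cup\mathcal J^0$, and rejection is conforming outside $\mathcal J^+$. Rejection plays the role of action $0$: its slack increment is nonnegative and dominates that of admission. The instance is ordered, and $H(\theta\mathbf e_k)=0$ is the equation in Theorem 4. If $\theta_k=\infty$, no class in $\mathcal J^+$ uses resource $k$, so (9) holds.

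Apart from these facts, the proof of Theorem 2 uses the model only through Lemma 1(1), Lemmas 2, 3 and 5, and Assumption 3. We verify each. Write $c_j=(c_{jk})_{k\le d}$.

*Lemma 1(1).* Admitting class $j$ with probability $x_j^*/\Lambda_j$ gives zero mean slack drift. For $p\ne0$, the basis assumption gives $j\in\mathcal J^0$ with $p\cdot c_j\ne0$. Choosing the better decision for that class makes the drift of $p\cdot\sigma$ strictly positive.

*Lemma 2.* Let $\bar\nu_j$ be the rate of nonconforming decisions for class $j$. By Little's law and LP duality, the regret equals

$$\lambda\cdot\overline{\mathbb E}\sigma+\sum_{j\notin\mathcal J^0}\big|r_j-\lambda\cdot c_j/\mu_j\big|\,\bar\nu_j.$$

The basis assumption makes the dual solution unique. By strict complementarity, all coefficients in this expression are positive.

*Lemma 3.* Let $\mathcal N$ be spanned by the initial phases of the classes in $\mathcal J^0$. The basis assumption is then Assumption 2, so $\Gamma^+$ and $\Pi$ are defined as before. Let $G$ be the block-diagonal matrix of phase subgenerators, and let $\mathcal V=\{v:v\Gamma=0\}$. Conforming decisions at a given event have the same projected jump. Under admissions at rates $Nx^*$, the drift of $Y$ is $(Y-Ny^*)G$. So Lemma 3 holds with $\Phi=G\Pi$ on $\mathcal V$.

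*Assumption 3.* Suppose $v\Phi=\zeta v$, where $v$ is a complex vector with $v\Gamma=0$ and $\operatorname{Re}\zeta\ge0$. Then $u=v(\zeta I-G)$ lies in the complexification of $\mathcal N$. Let $u_j$, $j\in\mathcal J^0$, be its coordinates, and let $D_j$ be a class-$j$ duration. Since $v=u(\zeta I-G)^{-1}$,

$$0=v\Gamma=\sum_{j\in\mathcal J^0}u_j\Big(\int_0^\infty e^{-\zeta t}\,\mathbb P(D_j>t)\,dt\Big)c_j.$$

The integral equals $1/\mu_j$ if $\zeta=0$, and $(1-\mathbb Ee^{-\zeta D_j})/\zeta$ otherwise. It never vanishes, because $D_j$ has a density. Linear independence of the $c_j$ gives $u=0$, and hence $v=0$.

*Lemma 5.* Replace staged release by two steps. First reject all jobs for time $T_1$. Then, for another $T_1$ time units, admit class $j$ independently with probability $(1-\epsilon_1)x_j^*/\Lambda_j$.

Ignoring capacities, the new jobs have Poisson counts whose means increase towards $(1-\epsilon_1)Ny^*$. The old jobs evolve independently, and their expected number after time $T_1$ is at most $CNe^{-T_1/C}$. Choose $\epsilon_1$ small and then $T_1$ large. The grid argument of Appendix B shows that, with probability $1-Ce^{-N/C}$, no capacity is exceeded and $|Y_{2T_1}-Ny^*|\le\eta_0N$.

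The proof of Theorem 2 now applies. It shows that every policy has regret at least $\kappa\log N-C$, and that the reserve policy with the threshold rule has regret at most $\kappa\log N+C$. That policy uses only the time, the free capacities and the arriving class. ∎
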